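# IDENTIFICATION THROUGH REVERSAL: CAUSAL EFFECTS ACROSS REGIMES UNDER HIDDEN CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In some systems an effect runs one way in one regime and the opposite way in another. The methods built to recover such reversals assume that no hidden variable confounds the series. We show that a reversal can itself remove the confounding. Our regimes have unknown acyclic graphs and share their lag coefficients, while the innovations have an arbitrary joint law that may change with the regime. No valid instrument and no known zero coefficient is required. For two regimes and generic coefficients, we give necessary and sufficient graphical conditions, checkable in polynomial time, for identifying a causal direction, a total effect or the coefficient of an edge. Every reversed edge is oriented correctly, an isolated reversal reveals both of its effects inside any network, and no nonzero effect is identified unless its direction reverses. For any number of regimes we describe the entire identified set, and we prove that deciding whether a direction is identified is coNP-complete from three regimes on. For stationary disturbances without symmetries, the two-regime criterion also identifies unit-level counterfactuals of nonlinear mechanisms.

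## 1 INTRODUCTION

Two river gauges rise together partly because one river backs up the other, and partly because both receive the same rain. Two road sensors slow down together because a queue passes between them, or because fog covers both. In each case the direct influence can change direction with the state of the system, and the common cause may go unrecorded.

SEAM (Anonymous, 2026) recovers such reversals from one time series by giving each regime its own causal order and pooling what the regimes share. Like CASTOR (Rahmani & Frossard, 2025) and FlowMSM (Hulsman et al., 2026), it assumes independent innovations. Its river study shows how much can depend on the choice of variables: the documented reversal appears in two of three windows, and in none once one water-level series is left out. We ask what can be learned about interventions in each regime when the innovations may be dependent in any way.

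Two variables already show that the answer is not "nothing". Let $a\to b$ have coefficient $\beta_0$ in regime 0, let $b\to a$ have coefficient $\beta_1$ in regime 1, and let both regimes have the same invertible lag matrix. If $\Phi_r$ is the ordinary VAR(1) regression matrix of regime $r$, then

$$\Phi_0^{-1}\Phi_1=\begin{pmatrix}1-\beta_0\beta_1&-\beta_0\\ \beta_1&1\end{pmatrix},\tag{1}$$

whatever the joint law of the innovations. The position of the diagonal 1 gives the directions, and the off-diagonal entries give both effects. Had the edge changed in size only, the same matrix would reveal just the difference of its two coefficients. With more variables, a competing model can use any pair of dense graphs and any cancellation of paths. The task is to find what all such models agree on.

Existing approaches to hidden confounding start from other information. They take the graph as known (Foygel et al., 2012; Tramontano et al., 2024), or keep the coefficients fixed and vary the noise (Rigobon, 2003; Rothenhäusler et al., 2015; Zou et al., 2026; Li, 2026). Structural VARs with breaks let coefficients change, but use orthogonal shocks and prescribed restrictions (Bacchiocchi & Kitagawa, 2024). Appendix B gives details.

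**Contributions.**

- **Complete criteria for two regimes** (Theorem 1). We characterize the identified directions, total effects and edge coefficients, with graphs and confounding both unknown, and give a formula for every identified total effect.
- **Any number of regimes** (Theorems 3 and 5). We describe all observationally equivalent models and show that, unless P = NP, the polynomial-time criterion stops at two regimes.
- **Nonlinear mechanisms and estimation** (Theorem 6, Proposition 7). The same criterion identifies counterfactual response curves. In the linear model, identified effects can be recognized and estimated at rate $N^{-1/2}$ without knowing the graphs.

## 2 PROBLEM SETUP

**Model.** The variables are $V=\{1,\dots,d\}$, and $u_t\in\mathbb R^q$ stacks the lags and any observed inputs. In regime $r=z_t$,

$$x_t=B_r^\top x_t+A_r^\top u_t+\varepsilon_t.\tag{2}$$

Thus $B_r[v,w]$ is the coefficient of $v\to w$. Put $W_r=I-B_r$ and $\Theta_r=W_r^{-1}$. The total effect of $a$ on $b\ne a$ in regime $r$ is $\theta^{(r)}_{a\to b}=\Theta_r[a,b]$.

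**Assumption 1** (Standing assumptions). *(i) Regimes.* The labels $z_t\in\{0,\dots,K-1\}$ are deterministic, $K\ge2$, and every regime occurs. *(ii) Mechanisms.* Each $B_r$ is supported on a directed acyclic graph (DAG). *(iii) Innovations.* Second moments are finite, $\mathbb E[u_tu_t^\top]$ is invertible, and $\mathbb E[u_t\varepsilon_t^\top]=0$. The law of $\varepsilon_t$ is otherwise unrestricted. *(iv) Lags.* For a given $m\ge0$ with $q-2m\ge d$, each $A_r$ differs from $A_0$ in at most $m$ unknown rows, and any $q-2m$ rows of $A_0$ have rank $d$.

The basic case is $m=0$, in which the regimes share their lag dynamics, as in SEAM's reversal experiments. Every lag may enter every equation, so none need be a valid instrument. The regression matrix of $x_t$ on $u_t$ is $\Phi_{z_t}$, where $\Phi_r=A_r\Theta_r$. It determines the labels when the $\Phi_r$ are distinct, and we treat the labels as known.

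**Targets.** For an order $\tau$ of $V$, let $\mathcal N_\tau$ be the group of matrices with unit diagonal whose $(v,w)$ entry vanishes when $v$ comes after $w$. A matrix is *acyclic* if it lies in some $\mathcal N_\tau$. An *explanation* is a tuple of acyclic matrices

$$W_r'=W_rT,\qquad r=0,\dots,K-1,\tag{3}$$

with one common $T$. We write $B_r'$, $G_r'$ and $\Theta_r'$ for its coefficients, graphs and effects. The explanations are exactly the models that can generate the observed law under Assumption 1 (Lemma 8). They are determined by the *transport matrices* $M_r=W_0\Theta_r$, of which (1) is an example. A quantity is *identified* if it is the same in every explanation.

**What can change.** We describe the true system by a *pattern*: a directed multigraph in which each edge $e$ has one coefficient $\beta_e$ and a nonempty set of regimes where it is active. Parallel edges are active in disjoint sets of regimes. The edges active in regime $r$ form the DAG $G_r$. With two regimes, an edge is *shared* if it is active in both and *changed* otherwise. An edge whose size changes is thus a pair of changed edges.

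Coefficients are *generic* if they lie outside the zero set of a nonzero polynomial that depends only on the pattern. The analyst does not know the pattern. Competing explanations need not be generic or sparse, and need not share any edge.

## 3 BASINS

Let $K=2$. The criteria rest on one graph operation.

**Peeling.** The *basin* $\langle Y\rangle$ of $Y\subseteq V$ is the largest set $S\supseteq Y$ such that every node of $S\setminus Y$ has a child in $S$ in each of the two regimes. To compute it in linear time, repeatedly delete a node outside $Y$ that has no remaining child in some regime.

For $v\ne a$, write

- $v\Rightarrow_r a$ if an edge of $G_r$ leads from $v$ into $\langle a,v\rangle$;
- $v\Rightarrow a$ if a changed edge leads from $v$ into $\langle a,v\rangle$.

The first relation implies that $v$ is an ancestor of $a$ in $G_r$: follow edges of $G_r$ inside the basin, and note that they cannot return to $v$.

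**Node types.** Fix the variable $a$ to be intervened on. A node $v\ne a$ is *tied* if $v\Rightarrow a$ and *free* otherwise. A tied node is *silent in regime $r$* if $v\Rightarrow_r a$, and *open in regime $r$* otherwise. Every tied node is silent in at least one regime.

**The response graph.** The graph $\Gamma_a$ consists of all shared edges and, for each $r$, the edges of $G_r$ that leave a node open in regime $r$. It is acyclic (Lemma 9). A node counts as reachable from itself.

## 4 THEORY

Theorem 1 settles the two-regime problem. Theorems 3 and 5 treat more regimes, and Theorem 6 treats nonlinear mechanisms. Proofs are in Appendix A.

**Theorem 1** (What two regimes identify). *Let Assumption 1 hold with $K=2$ and generic coefficients.*

- *(i)* Direction. *The node $a$ is an ancestor of $b$ in regime 0 of every explanation if and only if $a\Rightarrow_0 b$ and $b\Rightarrow_1 a$.*
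- *(ii)* Total effects. *With node types taken relative to $a$, the effect $\theta^{(r)}_{a\to b}$ is identified if and only if either $b$ is silent in regime $r$, or $b$ is open in regime $r$ and no changed edge out of a free node ends at a node from which $b$ is reachable in $\Gamma_a$. In the first case the effect is zero. An effect that is not identified takes every real value.*
- *(iii)* Direct effects. *The coefficient of an edge $i\to j$ of $G_r$ is identified if and only if $j\Rightarrow\ell$ for every $\ell\ne j$ that is $i$, a $G_r$-child of $i$, or a $G_r$-child of $j$.*
- *(iv)* Formula. *Let $M=M_1$. There is a set $S\ni a$ with $\det M[S,S]=\det M[S\setminus a,S\setminus a]=1$. For any such set, every identified effect of $a$ in regime 0 is*
$$\theta^{(0)}_{a\to b}=\big(M[S,S]^{-1}\big)[a,b],\tag{4}$$
*read as zero if $b\notin S$. For regime 1, replace $M$ by $M^{-1}$.*

Each criterion needs at most $d$ basins and one reachability computation.

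**Corollary 2** (Reversals). *In the setting of Theorem 1:*

- *(a) If $\theta^{(0)}_{a\to b}$ is identified and nonzero, then $b$ is an ancestor of $a$ in $G_1$.*
- *(b) If $a\to b$ in $G_0$ and $b\to a$ in $G_1$, then in every explanation $a$ is an ancestor of $b$ in regime 0 and $b$ is an ancestor of $a$ in regime 1. If these are the only changed edges, both total effects are identified, whatever the shared graph.*
- *(c) The whole pair $(B_0,B_1)$ is identified if and only if $G_0$ has a directed path through all nodes whose reverse is a path of $G_1$.*

Part (b) needs no anchor variable. This does not conflict with SEAM's unidentifiable two-variable example, which has no lags. Part (c) covers a road on which disturbances travel downstream in one regime and upstream in the other.

Confounding also changes the role of anchors. In SEAM's five-variable motif, the two focal edge coefficients are identified but the total effects are not. An anchor of $b$ is free, so the data cannot exclude that $a$ also acts through it.

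A reversal of ancestry alone is not enough. Let regime 0 be $a\to k\to b$ with coefficients $\beta_1,\beta_2$, and let regime 1 be $b\to a$ with coefficient $\beta_3$. Then $k\notin\langle a,b\rangle$, and the condition in Theorem 1(i) fails. A second explanation has only $k\to b$ in regime 0. Its regime 1 has $b\to a$, $a\to k$ and $b\to k$, with coefficients $\beta_3$, $-\beta_1$ and $\beta_1\beta_3$. It contains a reversed edge that the first model lacks, so Corollary 2(b) needs genericity.

For general $K$ we use mixtures of the regime graphs. A *coloring* $c$ of $J\subseteq V$ assigns a regime to each node of $J$. Let $G_c$ be the graph on $J$ in which $v$ keeps its outgoing edges from regime $c(v)$, and let $H_c[v,w]=W_{c(v)}[v,w]$ for $v,w\in J$.

Given orders $\tau=(\tau_r)$ and a node $\ell$, let $L_\ell(v)$ be the set of regimes in which $v$ does not precede $\ell$. Let $J_\ell=\{v:L_\ell(v)\neq\emptyset\}$, which contains $\ell$. A coloring of $J_\ell$ is *allowed* if $c(v)\in L_\ell(v)$ for all $v$. Call $\tau$ *admissible* if, for every $\ell$, all allowed colorings give $G_c$ the same set of edges on walks ending at $\ell$. In that case let $T_\tau$ have as its $\ell$th column the $\ell$th column of $H_c^{-1}$, padded with zeros.

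**Theorem 3** (The identified set). *Let Assumption 1 hold with generic coefficients. An explanation with $W_r'\in\mathcal N_{\tau_r}$ for all $r$ exists if and only if $\tau$ is admissible, which can be checked in polynomial time. These explanations are exactly*

$$W_r'=W_rT_\tau C,\qquad C\in\textstyle\bigcap_r\mathcal N_{\tau_r}.$$

**Corollary 4** (Common orders and dense graphs).

- *(a) If all regimes have a common causal order, no nonzero effect or coefficient is identified.*
- *(b) Let each $G_r$ be a complete DAG with order $\sigma_r$, with each edge active in one regime and generic coefficients. Then (3) is an explanation exactly when $T\in\bigcap_r\mathcal N_{\sigma_r}$. For independent uniform orders, all the $B_r$ are identified with probability at least $1-d(d-1)2^{-K}$.*

**Theorem 5** (Three regimes are hard). *For every fixed $K\ge3$, the following problem is coNP-complete: given a pattern and nodes $a,b$, decide whether, for generic coefficients, $a$ is an ancestor of $b$ in regime 0 of every explanation.*

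The next result replaces Assumption 1 by a model in which the hidden causes have memory. Fix a two-regime pattern, let each regime occur at two consecutive times, and let

$$x_{t,w}=\sum_{\text{shared }e:\,v\to w}\beta_ex_{t,v}+g_{r,w}(x_t)+\varepsilon_{t,w},\qquad r=z_t.\tag{5}$$

Here $g_{r,w}$ is real analytic and depends only on the tails of the changed edges of $G_r$ into $w$. Write (5) as $F_r(x_t)=\varepsilon_t$. At a disturbance value $\varepsilon$, a changed edge $v\to w$ of $G_r$ has the local coefficient $\partial_vg_{r,w}(F_r^{-1}(\varepsilon))$. A *competitor* is any pair of $C^1$ acyclic additive-noise systems $F_0',F_1'$ for which $F'_{z_t}(x_t)$ is stationary.

**Theorem 6** (Nonlinear counterfactuals). *In (5), let $\varepsilon_t$ be stationary, and let the identity be the only $C^1$ diffeomorphism $\varphi$ for which $(\varphi(\varepsilon_t),\varphi(\varepsilon_{t+1}))$ has the law of $(\varepsilon_t,\varepsilon_{t+1})$. Let the shared and local coefficients be jointly generic at one value of $\varepsilon$. If $(a,b,r)$ meets the criterion of Theorem 1(ii), then for every state $x$ and every $\lambda\in\mathbb R$, all competitors give the true value that $b$ would have taken in regime $r$ had $a$ been set to $x_a+\lambda$.*

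The symmetry condition allows dependent coordinates. For example, take a positive density $\mu$ on $\mathbb R^d$ and the Markov transition density $\mu(y)\{1+\sum_k\lambda_k\psi_k(x)\psi_k(y)\}$, with finitely many small, distinct, nonzero $\lambda_k$. Let the $\psi_k$ be bounded, continuous, centered and orthonormal under $\mu$, have nonzero third moments, and separate points. A symmetry sends each eigenfunction $\psi_k$ to $\pm\psi_k$. The third moments fix the signs, so it is the identity.

**Proposition 7** (Estimation). *Let Assumption 1 hold, and let $\hat M_r=M_r+O_p(N^{-1/2})$ for all $r$. There is a procedure using only the $\hat M_r$ that, with probability tending to one, reports exactly the identified total effects, and that estimates them with error $O_p(N^{-1/2})$.*

For $m=0$, any $\sqrt N$-consistent estimates of the VAR matrices give suitable $\hat M_r=\hat\Phi_0^+\hat\Phi_r$.

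## 5 LIMITATIONS AND CONCLUSION

**Limitations.** Independence of the innovations is exchanged for an invariance across regimes, either of lag coefficients or of the disturbance process. The linear model requires innovations uncorrelated with $u_t$. The graphical criteria hold for generic coefficients, and in the nonlinear model we prove only sufficiency. They are polynomial in the pattern, whereas the data-driven procedure of Proposition 7 enumerates orders and has a pointwise guarantee. We report no experiments.

**Conclusion.** Under unrestricted confounding, regimes with a common causal order identify no nonzero effect in this model. Regimes with different orders can identify all of them. Between these extremes, basins determine exactly which effects two regimes reveal.

## A PROOFS

Throughout, $\mathbf e_v$ is a coordinate vector, read as a row or column as required. A set is *closed* in a graph if it contains the children of its nodes. Every explanation has $\det T=1$. The proofs invoke genericity for finitely many nonzero polynomials, and the exceptional set is the zero set of their product. Sections A.2–A.5 have $K=2$.

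### A.1 Reduction to explanations

**Lemma 8** (Observational equivalence). *A tuple $(B_r')$ generates the law of the series under Assumption 1 if and only if it is an explanation.*

*Proof.* The law determines each $\Phi_r$. The matrix $\Phi_r-\Phi_0M_r=(A_r-A_0)\Theta_r$ has at most $m$ nonzero rows. If the same holds with $\tilde M$ in place of $M_r$, then at least $q-2m$ rows of $\Phi_0(\tilde M-M_r)$ vanish. Those rows of $\Phi_0$ have rank $d$, so $\tilde M=M_r$. An equivalent model therefore has $W_0'W_r'^{-1}=W_0W_r^{-1}$, which is (3) with $T=W_0^{-1}W_0'$.

Conversely, (2) gives $x_t^\top W_rT=u_t^\top A_rT+\varepsilon_t^\top T$. The matrices $A_rT$ and innovations $T^\top\varepsilon_t$ satisfy Assumption 1. □

### A.2 Peelings and colorings

A *peeling* is a set $R$ with a coloring $c$ such that every $G_{c(w)}$-child of every $w\in R$ lies in $R$, and $G_c$ is acyclic.

**Lemma 9** (Basins).

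- *(a) For every $Y$, the set $V\setminus\langle Y\rangle$ carries a peeling.*
- *(b) Let $(R,c)$ be a peeling with $a\notin R$. For $v\ne a$, the node $v$ is reachable in $G_c$ from every node of $R\cap\langle a,v\rangle$. No $w\in R$ satisfies $w\Rightarrow_{c(w)}a$. Every edge of $\Gamma_a$ with tail in $R$ belongs to $G_c$.*
- *(c) $\Gamma_a$ is acyclic.*

*Proof.* (a) The deletion procedure never removes a node of $\langle Y\rangle$, and what remains has the defining property of a basin. Color each deleted node by a regime in which it had no remaining child. Its edges then point to nodes deleted earlier.

(b) A node of $R\cap\langle a,v\rangle$ other than $v$ has a $G_c$-child in that set. Since $G_c$ is acyclic, following such children leads to $v$. If $w\in R$ had $w\Rightarrow_{c(w)}a$, its child in $\langle a,w\rangle$ would lead back to $w$, a cycle. A node of $R$ that is open in regime $r$ is silent in regime $1-r$, and so has color $r$. This gives the last claim.

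(c) Apply (b) to $R=V\setminus\langle a\rangle$. This set is closed in $\Gamma_a$ and contains no cycle. Every $v\in\langle a\rangle\setminus a$ has $v\Rightarrow_ra$ for both $r$, so it is not open. The edges of $\Gamma_a$ inside $\langle a\rangle$ are therefore shared, and form no cycle. □

**Lemma 10** (Acyclic colorings). *For generic coefficients, a coloring $c$ of $V$ has $\det H_c=1$ if and only if $G_c$ is acyclic. This holds whenever $c^{-1}(0)$ is closed in the graph $G_0'$ of some explanation.*

*Proof.* If $G_c$ is acyclic, the determinant is 1. Otherwise its expansion contains the monomial of a cycle with coefficient $-1$, so $\det H_c-1$ is a nonzero polynomial. If $Q=c^{-1}(0)$ is closed in $G_0'$, then $H_cT$ is block triangular with acyclic diagonal blocks $W_0'[Q,Q]$ and $W_1'[V\setminus Q,V\setminus Q]$. Hence $\det H_c=1$. □

### A.3 What every explanation must satisfy

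Fix generic coefficients, an explanation and a node $a$. Let $Q_r$ consist of $a$ and the nodes that are not ancestors of $a$ in $G_r'$. It is closed in $G_r'$. Put $Z=Q_0\cap Q_1$ and $U=Q_0\cup Q_1$. Let $c$ be 0 on $Q_0$ and 1 elsewhere, so that $G_c$ is acyclic by Lemma 10. Consider the space of pairs of row vectors

$$\mathcal Y=\{(y_0,y_1):\ \operatorname{supp}y_r\subseteq Q_r,\ \ y_0W_0=y_1W_1\}.$$

It contains the pair of rows $\Theta_r'[a,\cdot]$, because $\Theta_r'W_r=T^{-1}$. For $v\in Z$, let $R^v$ be the set reachable in $G_c$ from the heads of the changed edges out of $v$.

**Lemma 11** (Responses).

- *(a) The map $h\mapsto(h\Theta_0',h\Theta_1')$ is a bijection from the row vectors supported on $Z$ to $\mathcal Y$, and $y_0(a)=y_1(a)=h(a)$. If $h(a)=0$, then $T(I-\mathbf e_ah)$ defines an explanation, whose effect matrices are $\Theta_r'$ with $h\Theta_r'$ added to row $a$.*
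- *(b) $\mathcal Y$ has a basis $(y_0^v,y_1^v)$, $v\in Z$, with $\operatorname{supp}(y_0^v-y_1^v)=R^v\subseteq U\setminus a$, and with $y_r^v(a)=0$ for $v\ne a$.*
- *(c) No tied node lies in $Z$. That is, if $v\Rightarrow a$, then $v$ is an ancestor of $a$ in $G_0'$ or in $G_1'$.*
- *(d) If $v$ is silent in regime $r$, then $y_r(v)=0$ throughout $\mathcal Y$.*
- *(e) If $a\Rightarrow\ell$, then $T[\ell,a]=0$.*

*Proof.* (a) The equation defining $\mathcal Y$ is equivalent to $y_0W_0'=y_1W_1'$. Call this vector $h$. Since $Q_r$ is closed, $y_r$ is supported on $Q_r$ exactly when $h$ is. Since $a$ has no $G_r'$-parent in $Q_r$, we have $h(a)=y_r(a)$. Now let $h(a)=0$, and choose a topological order $\tau_r$ of $G_r'$ in which only the ancestors of $a$ precede $a$. Both $W_r'$ and $I-\mathbf e_ah$ lie in $\mathcal N_{\tau_r}$. Their product has inverse $(I+\mathbf e_ah)\Theta_r'$.

(b) The space $\mathcal Y$ is the space of linear relations among the rows $W_r[w,\cdot]$ with $w\in Q_r$, $r=0,1$. By (a), these rows have rank $|Q_0|+|Q_1|-|Z|=|U|$. The rows of $H_c$ indexed by $U$ are among them and are independent, so they span the others. Hence, for $v\in Z$, the vector

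$$\delta^v=(B_0-B_1)[v,\cdot]\,H_c^{-1}$$

is supported on $U$. Define $y_0^v=\mathbf e_v+\delta^v|_{Q_0}$ and $y_1^v=\mathbf e_v-\delta^v|_{V\setminus Q_0}$, where restrictions are padded with zeros. Then

$$y_0^vW_0-y_1^vW_1=(W_0-W_1)[v,\cdot]+\delta^vH_c=0.$$

These pairs lie in $\mathcal Y$. They form a basis because $y_1^v|_Z=\mathbf e_v$. Also $y_0^v-y_1^v=\delta^v$, and (a) gives $\delta^v(a)=0$.

The entry $\delta^v(w)$ is a signed sum of monomials, one for each changed edge $e$ out of $v$ and each $G_c$-path from the head of $e$ to $w$. If $e$ is active in regime 0, the monomial belongs to a path of $G_c$ from $v$, since $c(v)=0$. If $e$ is active in regime 1, then $\beta_e$ is its only factor from outside $G_c$. The monomials are therefore distinct, and generically $\operatorname{supp}\delta^v=R^v$. In particular each $R^v$ is a peeling that avoids $a$.

(c) Suppose that $v\in Z\setminus a$ has a changed edge of $G_0$ into $\langle a,v\rangle$. Its head lies in $R^v$, and so reaches $v$ in $G_c$ by Lemma 9(b). Since $c(v)=0$, this closes a cycle. Exchanging the regimes, which leaves $Z$ unchanged, excludes changed edges of $G_1$.

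(d) Suppose $y_r(v)\ne0$. By (c), $v\in Q_r\setminus Q_{1-r}$. Thus $c(v)=r$ and $(y_0-y_1)(v)\neq0$. By (b), $v$ lies in some $R^w$. Lemma 9(b) then contradicts $v\Rightarrow_ra$.

(e) Each $w\in R^a$ lies in $Q_{c(w)}\setminus a$, so $(H_cT)[w,a]=W'_{c(w)}[w,a]=0$. Since $R^a$ is closed in $G_c$, this says $H_c[R^a,R^a]\,T[R^a,a]=0$. Hence $T[R^a,a]=0$. If $a\Rightarrow\ell$, then $R^a$ meets $\langle a,\ell\rangle$, and Lemma 9(b) gives $\ell\in R^a$. □

### A.4 Constructing explanations

For $Q\subseteq V$ and $\ell\notin Q$, define the column

$$t_r(Q,\ell)=\mathbf e_\ell+W_r[Q,Q]^{-1}B_r[Q,\ell],\tag{6}$$

with the second term padded with zeros. Its entry at $w\in Q$ sums the $G_r$-paths from $w$ to $\ell$ that stay in $Q$ until their last step. The vector $W_rt_r(Q,\ell)$ vanishes on $Q$. On $P=V\setminus Q$ it is column $\ell$ of the Schur complement of $W_r[Q,Q]$ in $W_r$. That complement equals $\Theta_r[P,P]^{-1}$ and is acyclic.

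**Lemma 12** (Every peeling is realized). *Let $(R,c)$ be a peeling. Let $D$ be empty, or consist of one node $v\notin R$ whose outgoing changed edges all end in $R$. Then some explanation has $Q_r=c^{-1}(r)\cup D$ closed in $G_r'$ for both $r$. If $D=\{v\}$, it has $T[\cdot,v]=\mathbf e_v$ and $T[\cdot,\ell]=\mathbf e_\ell+B_0[v,\ell]\mathbf e_v$ for $\ell\notin R\cup D$.*

*Proof.* Set $T[\cdot,\ell]=t_r(Q_r,\ell)$ whenever $\ell\notin Q_r$, and $T[\cdot,v]=\mathbf e_v$. A column is defined twice only if $\ell\notin R\cup D$. In that case only $v$ can have a $G_r$-edge from $Q_r$ to $\ell$, such an edge is shared, and no $G_r$-edge leads from $Q_r$ to $v$. Both definitions therefore give the stated vector, or $\mathbf e_\ell$ if $D$ is empty.

By the properties of (6), the block $(W_rT)[Q_r,V\setminus Q_r]$ is zero, and the diagonal block on $V\setminus Q_r$ is acyclic. It remains to treat the diagonal block on $Q_r$.

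Let $G_*$ be the graph on $R\cup D$ formed by $G_c$ and all edges from $v$ into $R$. It is acyclic. For $\ell\in c^{-1}(r)$, the column $T[\cdot,\ell]=t_{1-r}(Q_{1-r},\ell)$ sums paths of $G_*$. So every column indexed by $Q_r$ has diagonal entry 1 and is otherwise supported on $G_*$-ancestors of its index. For $w\in Q_r$, the row $W_r[w,R\cup D]$ has entry 1 at $w$ and is otherwise supported on $G_*$-children of $w$. The product $(W_rT)[Q_r,Q_r]$ is thus unit triangular in a topological order of $G_*$. □

### A.5 Proof of Theorem 1 and Corollary 2

**(i) Direction.** Suppose that $a$ is not an ancestor of $b$ in some $G_0'$. Color $a$ and its $G_0'$-descendants 0, and all other nodes 1. Then $c(a)=0$, $c(b)=1$, and $G_c$ is acyclic by Lemma 10. If $a\Rightarrow_0b$ and $b\Rightarrow_1a$, every node of $\langle a,b\rangle$ has a $G_c$-child in $\langle a,b\rangle$, a contradiction.

Conversely, start from a peeling of $V\setminus\langle a,b\rangle$. If $a\Rightarrow_0b$ fails, add $a$ with color 0. If instead $b\Rightarrow_1a$ fails, add $b$ with color 1 and then all remaining nodes with color 0. Either way we obtain a peeling whose color class 0 contains $a$ but not $b$. Lemma 12 with $D=\emptyset$ makes this class closed in some $G_0'$.

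**(ii) Sufficiency.** Take any explanation, and put $y_r=\Theta_r'[a,\cdot]$. If $b$ is silent in regime $r$, then $y_r(b)=0$ by Lemma 11(d).

For the other case, put $\delta=y_0-y_1$. Then $\delta=y_0B_0-y_1B_1$, and we split the right side by edges $e:v\to w$. A shared edge contributes $\delta(v)\beta_e$ to entry $w$. A changed edge active in regime $s$ contributes $(-1)^sy_s(v)\beta_e$. This is zero if $v$ is silent in regime $s$. It equals $\delta(v)\beta_e$ if $v$ is open in regime $s$, since then $y_{1-s}(v)=0$. With $B_\Gamma$ the coefficient matrix of $\Gamma_a$, and using $y_s(a)=1$, we get

$$\delta=\delta B_\Gamma+(B_0-B_1)[a,\cdot]+\eta,$$

where $\eta$ is supported on the heads of changed edges out of free nodes. By the criterion, none of these heads reaches $b$ in $\Gamma_a$. Hence

$$y_r(b)=(-1)^r\delta(b)=(-1)^r\big[(B_0-B_1)(I-B_\Gamma)^{-1}\big][a,b],$$

which does not depend on the explanation.

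**(ii) Necessity.** Let $v$ be free. Lemma 12 with $R=V\setminus\langle a,v\rangle$ and $D=\{v\}$ gives an explanation in which $v$ is an ancestor of $a$ in neither regime. Apply Lemma 11 to it, so that $v\in Z$. The criterion can fail in two ways.

If $b$ is free, take $v=b$ and $h=\lambda\mathbf e_b$ in Lemma 11(a). This adds $\lambda$ to the effect.

Otherwise $b$ is open in regime $r$, and for some free $v$ a path of $\Gamma_a$ leads to $b$ from the head of a changed edge out of $v$. This path starts in $R^v$ and stays there by Lemma 9(b). Hence $(y_0^v-y_1^v)(b)\ne0$. Lemma 11(d) gives $y^v_{1-r}(b)=0$, so $y_r^v(b)\ne0$. By Lemma 11(a), any multiple of $y_r^v(b)$ can be added to the effect.

**(iii) Direct effects.** Suppose the condition holds. By Lemma 11(e), applied at $j$, the column $T[\cdot,j]$ vanishes at all the listed nodes. Thus $1=(W_rT)[j,j]=T[j,j]$, and $(W_rT)[i,j]=W_r[i,j]$.

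Suppose instead that $j\Rightarrow\ell$ fails for a listed node $\ell$. Apply Lemma 12 with $R=V\setminus\langle j,\ell\rangle$ and $D=\{j\}$, and then Lemma 11(a) at $\ell$ with $h=-\lambda\mathbf e_j$. Any edge $j\to\ell$ is shared, so column $j$ of the resulting $T$ is $\mathbf e_j+\lambda(\mathbf e_\ell+B_r[j,\ell]\mathbf e_j)$. Therefore

$$W_r'[i,j]=W_r[i,j]+\lambda\big(W_r[i,\ell]-B_r[i,j]B_r[j,\ell]\big).$$

The bracket equals 1 if $\ell=i$. It is a nonzero polynomial if $\ell$ is a $G_r$-child of $i$ or of $j$.

**(iv) Formula.** Let $c$ be 0 on $S$ and 1 elsewhere. The matrix $H_c\Theta_1$ has the rows of $M$ on $S$ and the rows of $I$ elsewhere, so $\det H_c=\det M[S,S]$. By Lemma 10, the two determinant conditions say that $G_c$ is acyclic with either color on $a$. They hold when $S$ consists of $a$ and its $G_0$-descendants.

For any such $S$, let $R$ be the set reachable in $G_c$ from the heads of the changed edges out of $a$. Then $a\notin R$, since a path back to $a$ would close a cycle for one of its two colors. Lemma 12 with $D=\{a\}$ gives an explanation in which $y_0=\Theta_0'[a,\cdot]$ is supported on $S$, and $y_1=\Theta_1'[a,\cdot]$ agrees with $\mathbf e_a$ on $S$. From $y_1=y_0M$ we get $y_0[S]\,M[S,S]=\mathbf e_a$, which is (4). □

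**Corollary 2.** (a) A nonzero identified effect makes $a$ an ancestor of $b$ in every $G_0'$, so $b\Rightarrow_1a$ by (i).

(b) The two edges give $a\Rightarrow_0b$ and $b\Rightarrow_1a$, so (i) applies to both regimes. Each of the two nodes is tied relative to the other. If there are no other changed edges, none leaves a free node, and (ii) applies.

(c) Given such a path, (b) forces every explanation to have the same two opposite orders. Then $T=\Theta_rW_r'$ is unit triangular in both, so $T=I$. Conversely, suppose that topological orders of $G_0$ and $G_1$ both place some $v$ before some $w$. Adding a $(v,w)$ entry to $T=I$ gives a second explanation. Uniqueness therefore forces any two such orders to be opposite. Each is then the only topological order of its graph, so consecutive nodes are joined by edges. □

### A.6 Proof of Theorem 3 and Corollary 4

Fix $\tau$. We have $W_rT\in\mathcal N_{\tau_r}$ for all $r$ exactly when each column $t=T[\cdot,\ell]$ solves

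$$(W_rt)(v)=\mathbf 1\{v=\ell\}\qquad\text{for all }v\in J_\ell,\ r\in L_\ell(v).\tag{7}$$

*Solutions supported on $J_\ell$.* Such a vector solves (7) if and only if $H_ct=\mathbf e_\ell$ for every allowed coloring. Generically each $H_c$ is invertible, since its determinant has constant term 1. The power series of $H_c^{-1}\mathbf e_\ell$ sums the walks of $G_c$ that end at $\ell$. Its coefficients are nonnegative, so the variables that occur are exactly those of the edges on these walks. Two colorings thus give the same rational function if and only if these edge sets agree. Generically, then, (7) has a solution supported on $J_\ell$ for every $\ell$ if and only if $\tau$ is admissible. These solutions form $T_\tau$.

*Arbitrary solutions.* Suppose some $T$ solves (7) for every $\ell$. Fix $\ell$ and put $P=V\setminus J_\ell$. The nodes of $P$ precede $\ell$ in every order, so the columns $T[\cdot,P]$ solve the homogeneous version of (7). A homogeneous solution that vanishes on $P$ is zero, since $H_c$ is invertible. As the columns of $T$ are independent, $T[P,P]$ is invertible. Subtracting a combination of these columns from $T[\cdot,\ell]$ gives a solution supported on $J_\ell$. So $\tau$ is admissible.

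Moreover, $C=T_\tau^{-1}T=(W_rT_\tau)^{-1}W_rT$ lies in every $\mathcal N_{\tau_r}$. Conversely, any such $C$ gives an explanation.

*Checking admissibility.* For each $\ell$, take one allowed coloring and let $S$ be the set of nodes that reach $\ell$ in $G_c$. The edges on walks to $\ell$ are the edges into $S$. If this edge set is the same for all allowed colorings, so is $S$, and each $v\in J_\ell$ has the same edges into $S$ in all regimes of $L_\ell(v)$. Conversely, under the latter condition recoloring changes neither the edges into $S$ nor $S$ itself. This condition can be checked in polynomial time. □

**Corollary 4.** (a) With a common order, $T=\Theta_r$ gives an explanation with $B_r'=0$.

(b) An explanation restricts to an explanation of any two regimes. If $j$ precedes $\ell$ in some $\sigma_r$, then $j\Rightarrow\ell$ for regime $r$ paired with any other regime. Lemma 11(e) gives $T[\ell,j]=0$. So $T$ is triangular in every $\sigma_r$, and its diagonal equals the unit diagonal of $W_0T$. The converse is immediate. Finally, each ordered pair of nodes appears in that order in all $K$ random orders with probability $2^{-K}$. □

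### A.7 Proof of Theorem 5 (three regimes)

By Theorem 3, an admissible $\tau$ with $b$ before $a$ in $\tau_0$ certifies a negative answer, and one exists for every negative instance. The problem is therefore in coNP.

For hardness, take a 3-CNF formula in which each clause lists three distinct variables in increasing order of index. Create nodes $a,b$, and nodes $v_o,w_o$ for each occurrence $o$ of a literal. Every edge below is active in one regime.

- For each clause $(o_1,o_2,o_3)$, the graph $G_0$ has the path $a\to v_{o_1}\to w_{o_1}\to v_{o_2}\to w_{o_2}\to v_{o_3}\to w_{o_3}\to b$. Its edges not of the form $v_o\to w_o$ are *connectors*.
- $G_2$ has the edge $w_o\to v_{o'}$ whenever $o$ and $o'$ are opposite literals.
- $G_1$ has the reverse of every connector and of every edge of $G_2$.

Any further regime has no edges. All the graphs are acyclic. We show that the formula is satisfiable if and only if $a$ is not an ancestor of $b$ in some $G_0'$.

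*From an explanation to an assignment.* Choose topological orders $\tau_r$ of the explanation with $b$ before $a$ in $\tau_0$. By Corollary 2(b), applied to pairs of regimes, $\tau_0$ respects the connectors and $\tau_2$ respects $G_2$. So each clause has an occurrence $o$ with $w_o$ before $v_o$ in $\tau_0$. For the regimes 0 and 2 we have $v_o\Rightarrow w_o$. Lemma 11(c) therefore puts $v_o$ before $w_o$ in $\tau_2$. Two such occurrences cannot be opposite, since $\tau_2$ would then have $v_o<w_o<v_{o'}<w_{o'}<v_o$. Setting all of them true satisfies the formula.

*From an assignment to an explanation.* Choose one true occurrence $o$ in each clause. Let $Q$ consist of the nodes on each clause path up to and including the chosen $v_o$. Set $T[\cdot,\ell]=\mathbf e_\ell$ for $\ell\in Q$, and $T[\cdot,\ell]=t_0(Q,\ell)$ otherwise. By the properties of (6), $W_0T$ is acyclic and $Q$ is closed in its graph. Also $a\in Q$ and $b\notin Q$.

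The nonzero off-diagonal entries of $T$ lie at pairs $(p,w_o)$, where $o$ is chosen and $p$ precedes $w_o$ on its clause path. It suffices to find, for $r=1,2$, an order that respects these pairs and $G_r$.

For $r=1$, list $b$ and all the $v_o$, then $a$, then the $w_o$ by variable index. For $r=2$, list $a$ and $b$, then the other nodes by variable index. Within one variable, list the $w_o$ of false literals, the $v_o$ of true literals, the $w_o$ of true literals, and the $v_o$ of false literals. Either order also serves for the empty regimes. □

### A.8 Proof of Theorem 6 (nonlinear counterfactuals)

Each $F_s$ and $F_s'$ is a diffeomorphism, by substitution along a causal order. By stationarity, the maps $F_s'\circ F_s^{-1}$, $s=0,1$, send the law of $(\varepsilon_t,\varepsilon_{t+1})$ to the same law. The symmetry condition makes them equal, so $F_s'=\mathcal T\circ F_s$ for one diffeomorphism $\mathcal T$.

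For each $\varepsilon$, let $W_s$ and $W_s'$ be the transposed Jacobians of $F_s$ and $F_s'$ at $F_s^{-1}(\varepsilon)$. They satisfy (3) with $T=D\mathcal T(\varepsilon)^\top$. The local coefficients are analytic in $\varepsilon$ and generic at one point, so they are generic on a dense set. There Lemma 11(d) gives $\Theta_s'[a,v]=0$ whenever $v$ is silent in regime $s$. By continuity this holds everywhere.

In an acyclic additive-noise system, setting $a$ to $x_a+\lambda$ has the same outcome as adding $\lambda$ to its disturbance. The competitor's counterfactual is therefore $X_r(\lambda)$, where

$$X_s(\lambda)=F_s'^{-1}\big(F_r'(x)+\lambda\mathbf e_a\big),\qquad s=0,1.$$

These curves satisfy $F_0(X_0)=F_1(X_1)$, and they start at the points $F_s^{-1}(F_r(x))$, which do not depend on the competitor. Their velocities are $\Theta_s'[a,\cdot]$. Thus $X_{s,a}$ grows at unit speed, and $X_{s,v}$ is constant when $v$ is silent in regime $s$. This settles the case of silent $b$.

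Now let $b$ be open in regime $r$. The difference $\Delta=X_0-X_1$ satisfies

$$\Delta_w=\sum_{\text{shared }e:\,v\to w}\beta_e\Delta_v+g_{0,w}(X_0)-g_{1,w}(X_1).\tag{8}$$

Let $S$ be the set of nodes that reach $b$ in $\Gamma_a$. We show by induction along $\Gamma_a$ that $\Delta_w(\lambda)$ is the same for all competitors when $w\in S$. The shared parents of $w$ are earlier nodes of $S$. By the criterion, an argument $v$ of $g_{s,w}$ is not free. If $v=a$ or $v$ is silent in regime $s$, then $X_{s,v}$ was determined above. If $v$ is open in regime $s$, it is an earlier node of $S$ and $X_{1-s,v}$ is constant, so $\Delta_v$ determines $X_{s,v}$. Hence (8) determines $\Delta_w$.

Finally, $X_{1-r,b}$ is constant, so $\Delta_b$ determines $X_{r,b}$. The true system is itself a competitor. □

### A.9 Proof of Proposition 7 (estimation)

Explanations with orders $\tau$ correspond to matrices $Y=\Theta_0'$ with $YM_r\in\mathcal N_{\tau_r}$ for all $r$, and then $\Theta_r'=YM_r$. For $y=\operatorname{vec}Y$ this is a linear system $Ey=g$, and a given effect is a linear form $fy$. Here $g$ is fixed, and $E$ and $f$ are linear in the $M_r$.

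The system is solvable exactly when appending the column $g$ to $E$ preserves its rank. The effect is constant on its solutions exactly when appending the row $f$ preserves the rank, and the constant is then $fE^+g$.

Counting the estimated singular values above $N^{-1/4}$ recovers all these ranks, for the finitely many $\tau$, with probability tending to one. The pseudoinverse truncated to the true rank is Lipschitz near $E$, so each constant is estimated with error $O_p(N^{-1/2})$. Report an effect as identified if it is found constant for every solvable $\tau$ and the estimated constants agree within $N^{-1/4}$. Return any of them as its estimate. □

## B RELATED WORK IN MORE DETAIL

**Restrictions across regimes.** Describing equivalent simultaneous equations by a common transformation $T$, as in Lemma 8, is classical (Fisher, 1966). Identification from parameters that stay fixed while others change was developed by Magnusson & Mavroeidis (2014). Bacchiocchi & Kitagawa (2024) give a rank condition for local identification of structural VARs with breaks. Our conditions are global, the shocks may be dependent, and the positions of the zeros are unknown. When the directions are known, reading an effect from (1) amounts to using the interaction of regime and lags as an instrument, in the spirit of Small (2012).

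**Confounding with an unknown graph.** backShift (Rothenhäusler et al., 2015) identifies one fixed coefficient matrix from uncorrelated shift interventions in at least three environments. Zou et al. (2026) build surrogate instruments from heteroscedasticity. Li (2026) is closest in aim, characterizing the edges common to all compatible DAGs under arbitrary error covariance. That work assumes known intervention targets and one coefficient matrix for all environments. The elementary modification in Lemma 11(a) is of the kind used there.

**Changing coefficients.** Difference-graph methods (Wang et al., 2018; Bystrova & Devijver, 2026) locate changed coefficients under a common causal order and without confounding. Their model excludes the reversals that supply identification here.

**Graph operations.** Graphs in which each node follows either its old or its new outgoing edges appear in loop-free network updates (Ludwig et al., 2015). Peeling is the standard feasibility procedure for AND/OR precedence constraints (Möhring et al., 2004). Basins resemble the rooted forests in the hedges of Shpitser & Pearl (2006), although a hedge obstructs identification and a basin certifies it.
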